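# A DIRECT PROOF OF THE BIAS EXPANSION FOR VARIABLE LOCATION AND SCALE KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones, McKay and Hu (1994, *Ann. Inst. Statist. Math.*, **46**, 521–535) expanded the bias of a univariate kernel density estimator whose locations and scales vary according to given functions. The remainder is uniformly $o(h^l)$, for $l=4$ or $6$. They assume a bounded density with $l$ continuous derivatives locally, corresponding smoothness of the variations, and a dominating function with $l$ moments. We give a short, self-contained proof under the same conditions. It rests on one pointwise formula, a form of Lagrange's series, which follows from Taylor's theorem and the binomial theorem. Integrating this formula yields the expansion and its coefficients together. The implicit function theorem, analytic approximation and test functions are not needed.

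*Key words and phrases:* Bias expansion, Lagrange's series, smoothing, variable bandwidth.

## 1. Introduction

The ordinary kernel estimator of a univariate density $f$, with bandwidth $h$ and a symmetric probability density $K$ as kernel, has mean

$$\int h^{-1}K\{h^{-1}(x-v)\}f(v)\,dv. \tag{1.1}$$

To find its bias, one replaces $f(v)$ by a polynomial in the argument of $K$, integrates the polynomial, and bounds the error by dominated convergence. Our purpose is to show that this procedure still works when the kernels are shifted and rescaled, provided that the polynomial is multiplied by a Jacobian.

Abramson (1982) reduced bias by varying the scale of the kernel from one datapoint to another, and Hall (1990) gave a general bias formula for such estimators. Samiuddin and El-Sayyad (1990) varied the location instead. Jones, McKay and Hu (1994), building on McKay (1993), treated both variations at once. Their bias reductions all follow from one expansion, their Theorem A.1.

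Their proof has three stages. The problem is first localised. Next, following Hall and Marron (1988), the argument of $K$ is inverted by the implicit function theorem, and the inverse is compared with an analytic function. This shows that some expansion exists, with details left to McKay (1993). Lastly, the coefficients are identified by making a second expansion against test functions and integrating by parts. Giné and Sang (2010*b*) present this argument for pure scale variation and compactly supported $K$. They assume one more derivative of the scale function, because they expand the derivative of the inverse.

Other routes are available under stronger assumptions. If $K$ is smooth, it can itself be expanded, as in Giné and Sang (2010*a*). Closest to the present work are Hoffmann and Jones (2015, Lemma 2), who expand the same integrand as we do by residues. Their contour integral calls for analytic functions, and they assume that the change of variable is globally monotone.

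The observation behind our proof is that, for a given argument of $K$, the evaluation point $x$ is an *explicit* function of the datapoint $v$. We therefore write down the proposed answer at $x$ and expand it about $v$. It collapses to a geometric series, and the calculation uses only the derivatives that have been assumed. No inverse function has to be studied and no coefficients remain to be identified.

The series involved is Lagrange's. Verifying it by substitution and a binomial sum is a known device for formal power series; see Sauzin (2014, Section 16). Krantz and Parks (2008) and Beale (2026) deduce versions for finitely differentiable functions from the analytic theorem. None of these results is assumed here. From Jones *et al.* (1994) we retain the change of variable and the use of a dominating function.

The result is stated in Section 2 and its terms are written out in Section 3. The Appendix contains the complete proof.

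## 2. Basic formulae and conditions

Given an i.i.d. sample $X_1,\dots,X_n$ from $f$, the estimator is

$$\tilde f(x)=n^{-1}\sum_{i=1}^n h^{-1}J_h\{X_i,(x-X_i)/h\},\qquad J_h(v,z)=\gamma(v)K[\gamma(v)\{z-hG(v)\}],$$

where

$$\gamma=\alpha(1+h^2\beta),\qquad G=A+h^2B.$$

Here $\alpha,\beta,A,B$ are fixed, non-random functions, and $\gamma>0$ for small $h$, since $h/\gamma$ is a bandwidth. Put $\tau_k=\int u^kK(u)\,du$. For $l=4$ or $6$ and $x_0\in\mathbb R$, the conditions of Jones *et al.* (1994) are these.

**A(I)** The density $f$ is bounded, and has $l$ continuous derivatives near $x_0$.

**A(II)** For all $v$, $z$ and all small $h$, $|J_h(v,z)|\le H(z)$, where $\int(1+|z|)^lH(z)\,dz<\infty$.

**A(III)** Near $x_0$, the functions $\alpha$, $A$, $\beta$, $B$ have respectively $l$, $l-1$, $l-2$, $l-3$ continuous derivatives.

By the *global case* we mean that, in addition, $f^{(l)}$, $\alpha^{(l)}$, $A^{(l-1)}$, $\beta^{(l-2)}$ and $B^{(l-3)}$ are bounded and uniformly continuous on $\mathbb R$.

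The kernel belonging to a datapoint $v$ has argument $t/h$ at the point $x=v+\phi(v)$, where

$$\phi=\frac t\gamma+h^2G=\frac t\alpha+h^2A-th^2\frac\beta\alpha+h^4B+th^4\frac{\beta^2}\alpha-\cdots. \tag{2.1}$$

This is a power series in $(t,h)$ whose coefficients are functions of position. For any such series $S$, let $\langle S\rangle$ denote its part of total degree at most $l$. Derivatives of a series are with respect to position, with $t$ and $h$ fixed. In $\langle S\rangle^{(k)}$ the truncation is made first. Define the polynomial

$$P_x(t,h)=\sum_{k=0}^l\frac{(-1)^k}{k!}\langle f\phi^k\rangle^{(k)}(x). \tag{2.2}$$

When $\gamma\equiv1$ and $G\equiv0$, this is the Taylor polynomial of $f(x-t)$ that one uses in (1.1). We shall prove that, under A(I)–A(III),

$$E\{\tilde f(x)\}=\int P_x(hu,h)K(u)\,du+o(h^l)\qquad(h\to0), \tag{2.3}$$

uniformly in a neighbourhood of $x_0$, and uniformly on $\mathbb R$ in the global case. The kernel need be neither continuous nor compactly supported.

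Some consequences of A(II), essentially those remarked on by Jones *et al.*, will be needed. If $U$ has density $K$, then $U/\gamma(v)+hG(v)$ has density $J_h(v,\cdot)\le H$. Hence $\tau_l<\infty$ and

$$\tau_2\gamma^{-2}(v)+h^2G^2(v)\le\int z^2H(z)\,dz.$$

Also, if $q$ is a median of $|U|$, then $H$ has integral at least $1/2$ over an interval of length $2q/\gamma(v)$. As $H$ is integrable, this length is bounded away from zero. Thus $\gamma$, $1/\gamma$ and $hG$ are uniformly bounded. Letting $h\to0$ shows that $\alpha$ and $1/\alpha$ are positive and bounded. Taking two fixed values of $h$ then shows that $\beta$, $A$ and $B$ are bounded.

## 3. Evaluating the $O(h^2)$, $O(h^4)$ and $O(h^6)$ terms

The integration in (2.3) replaces $t^j$ by $\tau_jh^j$, and so commutes with truncation. The integral therefore equals

$$\sum_{k=0}^l\frac{(-1)^k}{k!}\langle f\mu_k\rangle^{(k)}(x),\qquad \mu_k=E\{(hU/\gamma+h^2G)^k\}.$$

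Odd moments of $U$ vanish. Thus $\mu_0=1$ and, omitting powers beyond $h^6$,

$$\begin{aligned}
\mu_1&=h^2A+h^4B,\\
\mu_2&=\tau_2\alpha^{-2}(h^2-2h^4\beta+3h^6\beta^2)+h^4A^2+2h^6AB,\\
\mu_3&=3\tau_2\alpha^{-2}\{h^4A+h^6(B-2\beta A)\}+h^6A^3,\\
\mu_4&=\tau_4\alpha^{-4}(h^4-4h^6\beta)+6\tau_2h^6\alpha^{-2}A^2.
\end{aligned}$$

For $l=6$ we also need $\mu_5=5\tau_4h^6\alpha^{-4}A$ and $\mu_6=\tau_6h^6\alpha^{-6}$, to the same order. So (2.3) says that

$$E\{\tilde f(x)\}-f(x)=\sum_{j=1}^{l/2}a_{2j}(x)h^{2j}+o(h^l), \tag{3.1}$$

where

$$\begin{aligned}
a_2={}&-(Af)'+\tfrac12\tau_2(\alpha^{-2}f)'',\\[2pt]
a_4={}&-(Bf)'+\tfrac12(A^2f)''-\tau_2(\alpha^{-2}\beta f)''-\tfrac12\tau_2(\alpha^{-2}Af)'''+\tfrac1{24}\tau_4(\alpha^{-4}f)^{(4)},\\[2pt]
a_6={}&(ABf)''+\tfrac32\tau_2(\alpha^{-2}\beta^2f)''-\tfrac16(A^3f)'''-\tfrac12\tau_2(\alpha^{-2}Bf)'''+\tau_2(\alpha^{-2}\beta Af)'''\\
&+\tfrac14\tau_2(\alpha^{-2}A^2f)^{(4)}-\tfrac16\tau_4(\alpha^{-4}\beta f)^{(4)}-\tfrac1{24}\tau_4(\alpha^{-4}Af)^{(5)}+\tfrac1{720}\tau_6(\alpha^{-6}f)^{(6)}.
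\end{aligned}$$

This is expansion (2.2) of Jones *et al.* (1994), together with the coefficient $a_6$ at the end of their Section 4.

## Appendix

We prove the pointwise formula and then integrate it. Take $\Omega=[x_0-\varepsilon,x_0+\varepsilon]$ and $N=[x_0-2\varepsilon,x_0+2\varepsilon]$ with $\varepsilon$ small, or $\Omega=N=\mathbb R$ in the global case. Let $\mathcal C^p$ consist of the functions whose derivatives of orders $0,\dots,p$ are bounded and uniformly continuous on $N$. Then

$$f,\ \alpha,\ 1/\alpha\in\mathcal C^l,\qquad A\in\mathcal C^{l-1},\qquad\beta\in\mathcal C^{l-2},\qquad B\in\mathcal C^{l-3}. \tag{A.1}$$

Locally this follows from compactness. Globally it follows from the bounds in Section 2, because bounds on a function and its $p$th derivative give bounds on the intermediate derivatives. (Write Taylor's formula about $v$ at $v+1,\dots,v+p-1$ and solve the linear equations.)

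By (2.1) and (A.1), a term of $\phi$ of degree $j\le l$ has its coefficient in $\mathcal C^{l+1-j}$, and there is no term of degree zero. If $k$ terms of $\phi$ have total degree $m\le l$, none has degree above $m-k+1$. Consequently,

$$\text{in a product of $k$ terms of $\phi$ of total degree $m\le l$, each factor is in }\mathcal C^{k+l-m}. \tag{A.2}$$

In particular, $P_x$ is well defined and its coefficients are bounded for $x\in N$.

Put $r=|t|+h$. On $N$, both $\phi$ and $\phi'$ are uniformly $O(r)$. They differ from their truncations by $O(r^{l+1})$, since $\phi-\langle\phi\rangle=t(-h^2\beta)^{l/2}/\gamma$. Their powers therefore also differ from their truncations by $O(r^{l+1})$ as $r\to0$.

**PROPOSITION A.1.** *Assume* (A.1). *As $r\to0$, uniformly over $v,x\in N$ with $x=v+\phi(v)$,*

$$f(v)=\{1+\phi'(v)\}P_x(t,h)+o(r^l).$$

PROOF. Put $d=x-v=\phi(v)$, and regard $d$ as a series in $(t,h)$ with constant coefficients. By (A.2), each term of $\langle f\phi^k\rangle$ has the form $Mc$, where $M$ is a monomial of degree $m$, $k\le m\le l$, and $c\in\mathcal C^{k+l-m}$. Since $d=O(r)$, Taylor's theorem about $v$ gives, uniformly,

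$$Mc^{(k)}(x)=\sum_{i=0}^{l-m}\frac{Md^i}{i!}\,c^{(k+i)}(v)+o(r^l).$$

Replacing $Md^i$ by $\langle Md^i\rangle$ costs $O(r^{l+1})$, and $\langle Md^i\rangle=0$ for $i>l-m$. Sum over all the terms in (2.2), and collect those with $k+i=j$ by the binomial theorem:

$$\begin{aligned}
P_x(t,h)&=\sum_{k+i\le l}\frac{(-1)^k}{k!\,i!}\langle f\phi^kd^i\rangle^{(k+i)}(v)+o(r^l)\\
&=\sum_{j=0}^l\frac1{j!}\langle (d-\phi)^jf\rangle^{(j)}(v)+o(r^l).
\end{aligned}$$

Now $\langle(d-\phi)^jf\rangle$ is the sum of the products $g_1\cdots g_jf$ in which $g_1,\dots,g_j$ are terms of $d-\phi$ of total degree at most $l$. Each $g_i$ vanishes at $v$, and lies in $\mathcal C^j$ by (A.2). In Leibniz's rule each must therefore receive one of the $j$ derivatives, so that

$$(g_1\cdots g_jf)^{(j)}(v)=j!\,g_1'(v)\cdots g_j'(v)f(v).$$

Hence

$$P_x(t,h)=f(v)\sum_{j=0}^l\big\langle\{-\phi'(v)\}^j\big\rangle+o(r^l)=\frac{f(v)}{1+\phi'(v)}+o(r^l).\qquad\square$$

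The factor $1+\phi'(v)$ supplies the Jacobian needed to integrate $P_x$ against the kernel.

**THEOREM A.1.** *Under* A(I)–A(III), *the expansion* (2.3), *equivalently* (3.1), *holds uniformly for $x$ in a neighbourhood of $x_0$. In the global case it holds uniformly on $\mathbb R$.*

PROOF. All bounds below are uniform in $x\in\Omega$. We have $E\{\tilde f(x)\}=\int W(v)f(v)\,dv$, where

$$W(v)=h^{-1}\gamma(v)K\{u(v)\},\qquad u(v)=h^{-1}\gamma(v)\{x-v-h^2G(v)\}.$$

For $v\in N$, evaluate $\phi(v)$ and $\phi'(v)$ at $t=hu(v)$. Then $x=v+\phi(v)$, and $r=O(\rho)$ with $\rho=h+|x-v|$. Differentiating the identity $x=v+hu(v)/\gamma(v)+h^2G(v)$ in $v$ gives

$$-u'(v)=h^{-1}\gamma(v)\{1+\phi'(v)\}. \tag{A.3}$$

Fix $\delta>0$ so small that $v\in N$ and $|\phi'(v)|\le1/2$ whenever $|x-v|\le\delta$ and $h\le\delta$. Set

$$p(v)=\{1+\phi'(v)\}P_x\{hu(v),h\}\quad\text{for }|x-v|\le\delta,\qquad p(v)=0\quad\text{otherwise}.$$

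The difference $f-p$ is uniformly bounded, and by Proposition A.1 it is $o(\rho^l)$ as $\rho\to0$. So $|f(v)-p(v)|\le\rho^l\omega(\rho)$ for all $v$, where $\omega$ is a fixed bounded nondecreasing function with $\omega(0+)=0$. Putting $v=x-hz$, we obtain from A(II) and dominated convergence that

$$\int W|f-p|\,dv\le h^l\int(1+|z|)^l\,\omega\{h(1+|z|)\}H(z)\,dz=o(h^l).$$

By (A.3), $u$ is strictly decreasing on $[x-\delta,x+\delta]$, and

$$\int Wp\,dv=\int_{u(x+\delta)}^{u(x-\delta)}P_x(hu,h)K(u)\,du.$$

Since $hu(x\mp\delta)=\pm\delta\alpha(x\mp\delta)+O(h^2)$, the range of integration contains $[-\eta/h,\eta/h]$ for some $\eta>0$ and all small $h$. Outside that interval, $|P_x(hu,h)|\le C|hu|^l$ for a constant $C$. Extending the integral to $\mathbb R$ thus changes it by at most

$$Ch^l\int_{|u|>\eta/h}|u|^lK(u)\,du=o(h^l).$$

This proves (2.3). $\square$
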